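\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\II}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\lfdr}{\mathrm{lfdr}}

\title{\bf The Price of Outlier--Inlier Dependence in Structure-Adaptive Out-of-Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-adaptive conformal methods control the false discovery rate (FDR) at level $\alpha$ when the inliers are exchangeable conditionally on the outliers. This paper studies what side information is worth once the conditioning is dropped, so that outliers may react to nearby inliers. We consider independent groups of size $\ell\sim c\log(1/\rho)$. A fraction $\rho\to0$ of them, diverging in number, are active and have a fixed density $g$ with finite Kullback--Leibler divergence from the null. We find the exact asymptotic limit on the number of discoveries, over all procedures that remain valid without the conditioning. The critical value of $c$ is the reciprocal of a clipped divergence. Under a tail condition on $g$, it is at least $1/\alpha$ times the critical value under conditional exchangeability. A rank-based procedure with finite-sample FDR control attains the limit from $n\gg\ell$ labeled inliers, without knowing $g$ or $\rho$. In contrast, the SCQ procedure of Sun, Sun and Zhao, with suitable weights allowed by their theory, has worst-case FDR arbitrarily close to one when the conditioning is dropped.
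\end{abstract}

\section{Introduction}

Out-of-distribution (OOD) testing compares a batch of unlabeled observations with a reference sample of inliers and reports the ones that do not belong. Conformal methods do this with finite-sample control of the false discovery rate (FDR; \citealp{bates,marandon}). Outliers often arrive in clusters, and then the neighbors of a unit carry evidence about it. The structure-adaptive conformal q-value (SCQ) of \citet{scq} uses this evidence by learning p-value weights from the test sample. One of its applications is intrusion detection, with network traffic grouped by hour.

The validity of SCQ rests on the inliers being exchangeable \emph{conditionally on the outliers}. \citet{scq} relax this to a pairwise condition, but that condition also restricts how outliers depend on inliers. It excludes an intruder who watches the benign traffic and acts when that traffic happens to look unusual. Without learned weights, such dependence does limited harm. For example, the Benjamini--Hochberg (BH) procedure has FDR at most $\alpha+\alpha\log(1/\alpha)$ when the null p-values are independent, however the non-null ones depend on them \citep{su}. It is natural to hope that the guarantee for structure-adaptive testing extends in the same way.

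There are two questions. Does SCQ survive when the inliers are only unconditionally exchangeable? If not, how much of the gain from side information can any other procedure retain? We answer the first in the negative. We answer the second exactly, to first order, in a sparse grouped model.

\subsection{A preview of the results and contributions}

Call a procedure \emph{robust} if it controls the FDR at level $\alpha$ whenever the inliers are exchangeable given the labels. We evaluate power in a benign model with independent groups of size $\ell$, so any loss comes from the guarantee alone.

\begin{itemize}
\item \emph{A finite-sample bound for small groups.} The discoveries of a robust procedure have expected average marginal local false discovery rate at most $\ell\alpha$ (Theorem~\ref{thm:short}). Thus neighbors improve on a unit's own evidence by at most a factor $\ell$. Under conditional exchangeability, pairs already give an unbounded factor.

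\item \emph{An exact limit for large groups.} Suppose that a fraction $\rho\to0$ of the groups, diverging in number, have a fixed density $g$ with finite divergence $D(g)$ from the null, and that $\ell\sim c\log(1/\rho)$. We determine the best limiting probability with which a robust procedure makes a given number of discoveries, measured as a fraction of the expected size of these groups (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The critical value of $c$ is $1/I_\alpha(g)$, where $I_\alpha(g)\le\alpha D(g)$ is an explicit clipped divergence (Proposition~\ref{prop:critical}).

\item \emph{A procedure attaining the limit.} Entropy-certified selection (ECS) is robust in finite samples (Theorem~\ref{thm:valid}). It needs no mirror sample, and it attains the limit when the number of labeled inliers grows faster than $\ell$.

\item \emph{The value of the conditioning.} In the same model, under a tail condition on $g$, the critical value under conditional exchangeability is $1/D(g)$, and SCQ with suitable weights comes within a factor $3.26$ of it (Theorem~\ref{thm:scq}). Robustness therefore requires groups at least $1/\alpha$ times larger. The worst-case FDR of that version of SCQ can be arbitrarily close to one.
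\end{itemize}

\subsection{Related work}

\textbf{Dependence Between Nulls and Non-Nulls.} The closest earlier work is \citet{su} and \citet{dwork}, who let the non-null p-values be chosen after the null ones are seen and bound the FDR of BH-type procedures. \citet{ks} bound the expected supremum of the knockoff ratio by $1.93$, which gives FDR at most $1.93\alpha$ for a mirror procedure \citep{bc} with fixed scores and weights. We use the same kind of adversary, but we allow side information and bound the power of all procedures. \citet{chen} and \citet{zhang} study attacks that alter test observations. Here no inlier is altered.

\textbf{Structured Testing and Post Hoc Bounds.} Data-driven weights were developed by \citet{ihw} and \citet{laws}, among others, and in a conformal setting by \citet{scq}. Post hoc bounds invert a probability statement about the nulls \citep{gs,bnr}, and \citet{durand} adapt them to spatial structure. ECS is built on this inversion idea. \citet{xu} characterize all FDR procedures through e-values; their principle does not itself identify the attainable power.

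\textbf{Lower Bounds.} \citet{mary} bound the number of labeled inliers needed without side information. \citet{rjw} give FDR--power tradeoffs in specified models, including one in which nulls are coupled to signals. \citet{nie} show that randomizing between procedures matters for optimal FDR control, which is why our limit is stated as a probability. Clusters of logarithmic size are familiar from scan detection \citep{acd}. We are not aware of an earlier power limit for structured testing under arbitrary dependence of non-nulls on nulls. Our least favorable density is a clipped likelihood ratio, as in the robust test of \citet{huber}, although the uncertainty set is different. The proofs also use the method of types \citep{cover}.

\section{Robust FDR Control for Structured OOD Testing}

\subsection{Problem formulation}\label{sec:setup}

We observe labeled inliers $Z_1,\dots,Z_n$ and test observations $X_1,\dots,X_m$. These are real scores from a pre-trained classifier, and small values are suspicious. The unknown label $Y_j$ is $0$ for an inlier and $1$ for an outlier. Let $\mathbf Y=(Y_j)$ and $\cH_0=\{j:Y_j=0\}$. Inlier scores are assumed to be almost surely distinct. The side information is a fixed partition of $[m]$ into groups $\cG_1,\dots,\cG_B$ of size $\ell$, so $m=B\ell$.

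A procedure returns a set $\cR\subset[m]$. It may use random numbers independent of the data and labels. Its FDR is $\EE[|\cR\cap\cH_0|/(|\cR|\vee1)]$, and $\alpha\in(0,1)$ is the target level. We compare two conditions:
\begin{align}
&(Z_i:i\in[n];\ X_j:j\in\cH_0)\text{ are exchangeable given }\mathbf Y\text{ and }(X_j:j\notin\cH_0);\tag{C}\label{C}\\
&(Z_i:i\in[n];\ X_j:j\in\cH_0)\text{ are exchangeable given }\mathbf Y.\tag{U}\label{U}
\end{align}
Condition \eqref{C} is the data-level condition of \citet[Proposition 1]{scq}, and it implies \eqref{U}. A procedure is \emph{robust} if its FDR is at most $\alpha$ under every law satisfying \eqref{U}.

The lower bounds need only a small part of this class. Let $\mathcal P_*$ contain the laws under which the $Z_i$ are independent of the test data and labels, and all inliers are i.i.d.\ uniform on $[0,1]$ given $\mathbf Y$. Put
\[
\FDR^*(\cR)=\sup_{P\in\mathcal P_*}\FDR_P(\cR).
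\]
Robust procedures satisfy $\FDR^*\le\alpha$. Lower bounds on $\FDR^*$ apply even when the null distribution is known.

Power is evaluated in the following \emph{benchmark model}. The labeled inliers are i.i.d.\ uniform. Independently of them and of one another, the groups are active with probability $\rho$ and inactive otherwise. Observations are i.i.d.\ uniform in an inactive group and i.i.d.\ with density $g$ on $[0,1]$ in an active group. Typically $g=1-\pi+\pi f$, where $\pi$ is the local proportion of outliers and $f$ is their density. Unless another law is specified, $\PP$ and $\EE$ refer to this model.

We use the conformal p-values
\[
p_j=\frac{1+|\{i\in[n]:Z_i\le X_j\}|}{n+1}.
\]
SCQ also takes $m$ further labeled inliers $\tilde X_j$, called mirrors, with p-values $\tilde p_j$ defined in the same way. It learns positive weights $w_j$ that are \emph{swap-invariant}, meaning unchanged when any $X_i$ is exchanged with $\tilde X_i$. With $V_j=p_j/w_j$ and $\tilde V_j=\tilde p_j/w_j$, it computes
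\[
H(t)=\frac{1+\sum_j\II(\tilde V_j\le t,\ \tilde V_j<V_j)}{1\vee\sum_j\II(V_j\le t,\ V_j<\tilde V_j)}.
\]
It rejects $j$ if $V_j<\tilde V_j$ and $H(t)\le\alpha$ for some $t\ge V_j$. Theorem~1 of \citet{scq} states that SCQ with any swap-invariant weights has FDR at most $\alpha$ under \eqref{C}, with the mirrors counted among the labeled inliers.

\subsection{A finite-sample lower bound}

The first result allows any dependence within groups. Its hypothesis holds for independent groups of size $\ell$, by putting one unit from each group in each class. It also holds for an $(\ell-1)$-dependent time series, by taking residue classes modulo $\ell$.

\begin{theorem}\label{thm:short}
Consider any law of the data under which the labeled inliers are i.i.d.\ uniform and independent of the test data, and $[m]$ can be partitioned into $\ell$ classes, each consisting of mutually independent observations. Suppose $X_j$ has a density $g_j\ge1-\pi_j$ on $[0,1]$, with $\pi_j\in[0,1]$, and let $\lfdr_j=(1-\pi_j)/g_j(X_j)$. Under this law, every procedure satisfies
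\[
\EE\left[\frac{\sum_{j\in\cR}\lfdr_j}{|\cR|\vee1}\right]\le\ell\cdot\FDR^*(\cR).
\]
\end{theorem}

The marginal local false discovery rate $\lfdr_j$ ignores the neighbors of $j$. So the output of a robust procedure must be defensible at level $\ell\alpha$ by someone who looks at one unit at a time.

\begin{example}\label{ex:pairs}
Take the benchmark model with $g=t^{-1}\II_{[0,t]}$, all units of an active group being outliers.
\begin{enumerate}
\item[(a)] Let $\ell=2$, $t\to0$, $\rho=t^{3/2}$, $\rho B\to\infty$ and $nt\to\infty$. At any fixed level, SCQ with suitable swap-invariant weights finds all but a vanishing fraction of the outliers. Yet every procedure has $\FDR^*(\cR)\ge\frac12\PP(\cR\ne\emptyset)-o(1)$.
\item[(b)] For any $\ell$, there are choices of $t,\rho,B$ and a procedure with $\FDR^*\le\alpha$ for which the left side in Theorem~\ref{thm:short} is arbitrarily close to $\ell\alpha/(1+\ell\alpha)$. Hence the factor $\ell$ cannot be improved.
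\end{enumerate}
\end{example}

\section{Entropy-Certified Selection}\label{sec:ecs}

\subsection{General considerations}

Under \eqref{U}, an anomalous group may contain inliers that are unusual by chance, with outliers supplying the rest of the pattern. A robust procedure must bound how many inliers can hide in this way.

For an integrable function $\nu\ge0$ on $[0,1]$, let
\[
|\nu|=\int\nu,\qquad D(\nu)=\int\nu\log\frac{\nu}{|\nu|},\qquad D(0)=0.
\]
For a probability density, $D$ is the Kullback--Leibler divergence from the uniform law. The Donsker--Varadhan formula \citep[Lemma 6.2.13]{dz} gives
\begin{equation}\label{eq:dv}
D(\nu)=\sup_q\int\nu\log q,
\end{equation}
where $q$ ranges over continuous positive probability densities. Also $D(\nu)\ge\int\nu\log q$ for any probability density $q$ for which the integral exists. By \eqref{eq:dv}, $D$ is convex and positively homogeneous, and hence subadditive.

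For a rejection probability $\delta:[0,1]\to[0,1]$, a function $h\ge0$ and a budget $x\ge0$, define
\begin{equation}\label{eq:phi}
\Phi(\delta;h,x)=\sup\left\{\int\delta\nu:\ 0\le\nu\le h,\ D(\nu)\le x\right\}.
\end{equation}
Here $h$ stands for the observed histogram and $\nu$ for the part of it made up of inliers. Then $\Phi$ is the largest expected number of false discoveries compatible with the budget.

\subsection{The ECS procedure}

Fix $\eta\in(0,\alpha)$ and an integer $K$ dividing $n+1$. Divisibility can be arranged by discarding fewer than $K$ labeled inliers. Put
\[
C(L)=K\log(L+1)+L\log\left(1+\frac{KL}{n+1}\right).
\]

\noindent\textbf{Step 1: Rank the groups.} Divide $(0,1]$ into bins $((k-1)/K,k/K]$. For a set $U$ of observations, let $h[U]$ be the step function whose value on a bin is $K$ times the number of conformal p-values of $U$ in that bin. Its integral is $|U|$. For a set $\cB$ of groups, write $h[\cB]$ for the histogram of their union. Let $\cB_i$ contain the $i$ groups with the largest values of $D(h[\cG_b])$.

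\medskip
\noindent\textbf{Step 2: Certify a rejection rule.} Let
\[
x_{\cB}=|\cB|\left\{\log\frac{B}{\eta|\cB|}+C(\ell)\right\}.
\]
Consider pairs $(\cB,\delta)$ with $\cB\in\{\cB_1,\dots,\cB_B\}$ and $\delta$ constant on bins. Call such a pair \emph{certified} if $d=\int\delta\,h[\cB]$ is a positive integer and
\begin{equation}\label{eq:cert}
\Phi(\delta;h[\cB],x_{\cB})\le(\alpha-\eta)\,d.
\end{equation}
Choose a certified pair with the largest $d$, breaking ties by a fixed rule. If there is none, reject nothing.

\medskip
\noindent\textbf{Step 3: Draw the rejections.} Reject exactly $d$ units from the groups in $\cB$, including unit $j$ with probability $\delta(p_j)$. Systematic sampling \citep{madow} does this. Lay half-open intervals of lengths $\delta(p_j)$ end to end, draw $\xi$ uniformly on $[0,1)$, and take the intervals containing $\xi,\xi+1,\dots,\xi+d-1$.

\begin{remark}
By Jensen's inequality, the supremum in \eqref{eq:cert} may be restricted to step functions. The constraint is convex and homogeneous in $\delta$. Step~2 therefore amounts to $B$ convex programs in $K$ variables, each followed by a rescaling that rounds $d$ down.
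\end{remark}

\begin{theorem}\label{thm:valid}
ECS is robust. More generally, its FDR is at most $\alpha$ if, for each $b$ separately, the labeled inliers and the inliers of $\cG_b$ are exchangeable given $\mathbf Y$.
\end{theorem}

The outliers may depend on all inliers, including the labeled ones. No independence between groups is needed.

\section{Asymptotic Theories}

\subsection{The limit on the number of discoveries}

\begin{assumption}\label{ass:regime}
The density $g$ is fixed, with $0<D(g)<\infty$. Moreover $\rho\to0$, $\rho B\to\infty$ and $\ell/\log(1/\rho)\to c\in(0,\infty)$.
\end{assumption}

In this regime the marginal local false discovery rate of a typical active unit tends to one, so side information is essential. Active groups contain about $\rho m$ units. We say that a sequence of procedures has \emph{yield} $\beta$ if $\PP(|\cR|\ge\beta\rho m)\to1$, and \emph{positive yield} if this holds for some $\beta>0$. Yield $\beta$ and FDR at most $\alpha$ together imply at least $(1-\alpha-o(1))\beta\rho m$ expected true discoveries.

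For $\beta\in(0,1)$, define
\begin{equation}\label{eq:A}
A_c(\beta)=\frac1\beta\inf\left\{\Phi(\delta;g,1/c):\ 0\le\delta\le1,\ \int\delta g=\beta\right\}.
\end{equation}
The function $\beta A_c(\beta)$ is convex, so $A_c$ is continuous on $(0,1)$. Taking $\nu$ proportional to $g$ in \eqref{eq:phi} gives
\begin{equation}\label{eq:Abound}
\min\left\{1,\frac1{cD(g)}\right\}\le A_c(\beta)\le1.
\end{equation}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:regime}, for every $\beta\in(0,1)$, any number of labeled inliers and every sequence of procedures,
\[
\FDR^*(\cR)\ \ge\ A_c(\beta)\,\PP(|\cR|\ge\beta\rho m)-o(1).
\]
The procedures may depend on $g$ and $\rho$.
\end{theorem}

\begin{remark}
The proof builds a law in $\mathcal P_*$ under which the data have \emph{exactly} the benchmark distribution. Outliers are placed in advance in a vanishing fraction of the groups. Most of them imitate inliers, unless the inliers of their own group happen to resemble part of an active group. In that case they may supply the missing part. Lemma~\ref{lem:relabel} gives a finite-sample version of the bound.

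The proofs of Theorems~\ref{thm:short} and~\ref{thm:lower} use only densities relative to the null law. They hold on a general feature space with $g$ read as a likelihood ratio, and so they also cover procedures that train or select a classifier.
\end{remark}

\begin{assumption}\label{ass:tune}
$K\to\infty$, $K\log\ell=o(\ell)$, $K\ell=o(n)$, $\eta\to0$ and $\log(1/\eta)=o(\ell)$.
\end{assumption}

If $n/\ell\to\infty$, one may take $K=\lfloor\min(\ell,n/\ell)^{1/2}\rfloor$ and $\eta=\alpha/(2\ell)$. These choices do not involve $g$ or $\rho$.

\begin{theorem}\label{thm:upper}
Let $\beta\in(0,1)$. Under Assumptions~\ref{ass:regime} and~\ref{ass:tune}, ECS has yield $\beta$ whenever $A_c(\beta)<\alpha$. Consequently, under Assumption~\ref{ass:regime} and $n/\ell\to\infty$,
\[
\sup\ \liminf\ \PP(|\cR|\ge\beta\rho m)=\min\left\{1,\frac{\alpha}{A_c(\beta)}\right\},
\]
where the supremum is over sequences of robust procedures.
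\end{theorem}

\subsection{The critical group size}

Define the clipped divergence
\[
I_\alpha(g)=\inf\{D(\nu):\ \alpha g\le\nu\le g\}.
\]
It is the smallest budget that lets inliers make up a fraction $\alpha$ of an active group at every score value.

\begin{proposition}\label{prop:critical}
Let $0<D(g)<\infty$.
\begin{enumerate}
\item[(a)] There is $a\in[\alpha,1]$ such that $\nu^*=\operatorname{median}(\alpha g,a,g)$ has integral $a$. For any such $a$, we have $I_\alpha(g)=D(\nu^*)\le\alpha D(g)$.
\item[(b)] If $cI_\alpha(g)>1$, then $A_c(\beta)<\alpha$ for some $\beta\in(0,1)$. If $cI_\alpha(g)<1$, then $\inf_\beta A_c(\beta)>\alpha$.
\end{enumerate}
Hence, under Assumptions~\ref{ass:regime} and~\ref{ass:tune}, ECS has positive yield if $cI_\alpha(g)>1$, and no robust procedure has positive yield if $cI_\alpha(g)<1$.
\end{proposition}

The inequality in (a) is sharp. For $g=t^{-1}\II_{[0,t]}$, every $\nu\le g$ has $D(\nu)\ge|\nu|\log(1/t)$, so $I_\alpha(g)=\alpha\log(1/t)=\alpha D(g)$.

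\subsection{Comparison with conditional exchangeability}

Let $G$ be the distribution function of $g$. The tail condition below lets a mirror procedure make discoveries once the active groups are known. It holds, for example, when the outliers follow a Gaussian shift toward small scores.

\begin{theorem}\label{thm:scq}
Suppose that Assumption~\ref{ass:regime} holds, $n/\ell\to\infty$, $m$ mirrors are available, and $\limsup_{t\downarrow0}G(t)/t>1/\alpha$.
\begin{enumerate}
\item[(a)] If $cD(g)>1$, some sequence of procedures with FDR at most $\alpha$ under \eqref{C} has positive yield. If $cD(g)<1$, every such sequence satisfies $\limsup\PP(|\cR|\ge\beta\rho m)\le\alpha$ for all $\beta>0$.
\item[(b)] We have $D(1+g)\ge(1-\log2)D(g)$. If $cD(1+g)>1$, there are swap-invariant weights with which SCQ has positive yield. With these weights,
\[
\liminf\FDR^*(\mathrm{SCQ})\ge\frac1{cD(g)}.
\]
\end{enumerate}
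\end{theorem}

Dropping the conditioning thus multiplies the critical group size by exactly $D(g)/I_\alpha(g)\ge1/\alpha$. For $g=t^{-1}\II_{[0,t]}$, we have $D(1+g)=(1+t)\log(1+1/t)-\log4$, so $D(1+g)/D(g)\to1$ as $t\to0$. Taking $t$ small and $c$ just above $1/D(1+g)$ makes the worst-case FDR of SCQ arbitrarily close to one, at any fixed nominal level. This is consistent with Theorem~1 of \citet{scq}, and shows that the conditioning in that theorem cannot be removed.

\begin{example}
Let $\alpha=0.05$. Suppose $60\%$ of the units of an active group are outliers, uniform on $[0,0.01]$. Then $g$ equals $60.4$ on that interval and $0.4$ elsewhere, while $\nu^*$ equals $3.02$ and $0.4$. This gives $D(g)\approx2.11$, $D(1+g)\approx1.61$ and $I_\alpha(g)\approx0.0340$. The critical value of $c$ is about $0.47$ under \eqref{C}, and SCQ succeeds for $c>0.63$. Under \eqref{U} it is about $29.4$, some $62$ times larger.
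\end{example}

\begin{remark}
The results have three limitations. The exact limit concerns known groups of equal size and a fixed $g$. The least favorable laws can contain many more outliers than the benchmark model, so a trusted bound on the number of outliers could lower the price. Finally, ECS is optimal only to first order, and the term $C(\ell)$ makes it conservative for moderate $\ell$.
\end{remark}

\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:short}}

Fix a class $I$. Given the data, generate new labels $Y'_j$ independently, setting $Y'_j=0$ with probability $\lfdr_j$ for $j\in I$, and $Y_j'=1$ for $j\notin I$. The pairs $(X_j,Y'_j)$, $j\in I$, are independent, and
\[
\PP(Y'_j=0,\ X_j\in dx)=(1-\pi_j)\,dx.
\]
Given the new labels, the new inliers are therefore i.i.d.\ uniform. So the new law is in $\mathcal P_*$, and the law of $\cR$ and the data is unchanged. Averaging the false discovery proportion over the new labels gives
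\[
\EE\left[\frac{\sum_{j\in\cR\cap I}\lfdr_j}{|\cR|\vee1}\right]\le\FDR^*(\cR).
\]
Summing over the $\ell$ classes finishes the proof.\qed

\subsection{Details of Example~\ref{ex:pairs}}

Take $\pi_j=\rho$. Then $\lfdr_j=(1-\rho)/(1-\rho+\rho/t)$ if $X_j\le t$, and $\lfdr_j=1$ otherwise.

(a) Since $\rho/t\to0$, the bound on $\FDR^*$ follows from Theorem~\ref{thm:short}. For SCQ, flag a pair if $\min(p_j,\tilde p_j)\le2t$ for both of its units. Give weight $1$ to flagged pairs and $1/(n+2)$ to the others, whose weighted p-values then exceed $1$. These weights are swap-invariant.

As $nt\to\infty$, with probability tending to one all scores below $t$ have p-value at most $2t$, and all scores above $3t$ have p-value greater than $2t$. On this event, every active pair is flagged, and every active unit with $\tilde X_j>3t$ has $p_j<\tilde p_j$. An inactive pair can be flagged only if $\min(X_j,\tilde X_j)\le3t$ for both units, which has probability at most $36t^2=o(\rho)$. Hence $H(1)\to0$ in probability, and SCQ rejects all but a vanishing fraction of the outliers.

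(b) Let $t\le1/2$. Collect the units of those groups whose observations all lie in $[0,t]$. Reject them if there are at least $Bt/\alpha$ of them, and otherwise reject nothing. Under $\mathcal P_*$, a group with $k$ inliers contributes at most $kt^k\le t$ expected false discoveries. So $\FDR^*\le\alpha$.

In the benchmark model with fixed $t<\rho\ell\alpha$, the procedure rejects with probability tending to one as $B\to\infty$. Each rejected unit has $\lfdr_j=(1-\rho)/(1-\rho+\rho/t)$. This tends to $\ell\alpha/(1+\ell\alpha)$ as $\rho\to0$ and $t/\rho\uparrow\ell\alpha$. Letting $\alpha\to0$ shows that the factor $\ell$ is sharp.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{lemma}\label{lem:types}
Let $U$ be a fixed set of $N\le L$ observations that are exchangeable together with $Z_1,\dots,Z_n$, without ties. Then $\EE\exp\{D(h[U])\}\le e^{C(L)}$.
\end{lemma}

\begin{proof}
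The case $N=0$ is trivial. Insert the observations of $U$ one at a time into the ordered list of the $Z_i$. After $i$ insertions, the next observation falls in each of the $n+1+i$ gaps with equal probability. At most $(n+1)/K+L$ of these gaps belong to any one bin. So every sequence of $N$ bins has probability at most $K^{-N}\{1+KL/(n+1)\}^L$.

For a sequence with bin counts $N_1,\dots,N_K$, we have $\exp\{D(h[U])\}=K^N\prod_k(N_k/N)^{N_k}$. The sum of $\prod_k(N_k/N)^{N_k}$ over sequences with given counts is a multinomial probability, so it is at most one. There are at most $(L+1)^K$ count vectors.
\end{proof}

Condition on $\mathbf Y$, and let $T_b=D(h[\cG_b\cap\cH_0])$. By Lemma~\ref{lem:types} and Markov's inequality, the event $\sum_be^{T_b}\le Be^{C(\ell)}/\eta$ has probability at least $1-\eta$. Work on this event. For any nonempty $\cB$, the inlier histogram $\nu_\cB=\sum_{b\in\cB}h[\cG_b\cap\cH_0]$ satisfies $\nu_\cB\le h[\cB]$. Subadditivity and Jensen's inequality give
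\[
D(\nu_\cB)\le\sum_{b\in\cB}T_b\le|\cB|\log\left(\frac1{|\cB|}\sum_{b\in\cB}e^{T_b}\right)\le x_\cB.
\]
Every certified pair therefore has $\int\delta\nu_\cB\le(\alpha-\eta)d$. Step~3 makes exactly $d$ rejections, of which $\int\delta\nu_\cB$ are false in conditional expectation. Hence the FDR is at most $(\alpha-\eta)+\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $0\le\nu\le g$ with $a=|\nu|>0$. Put $\theta=\nu/g$, with $0/0=0$, and $q=\nu/a$. Index the units of a group by $[\ell]$, and let $L_s=\prod_{j\in s}q(X_j)$ for $s\subset[\ell]$. In an active group, mark each unit independently with probability $\theta(X_j)$, and let $\sigma$ be the marked set.

\begin{lemma}\label{lem:relabel}
Let $M\ge1$ satisfy $\rho(1+M)\le1$, and let $\zeta=\PP(L_\sigma>M\mid\text{active})$. There is a law $P_\nu\in\mathcal P_*$, with the benchmark distribution for the data, such that for every procedure, every $\tau\in[0,1]$ and every $\beta>0$,
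\begin{equation}\label{eq:finite}
\FDR_{P_\nu}(\cR)\ge\left\{\tau-\frac1\beta\int(\tau g-\nu)_+\right\}\PP(|\cR|\ge\beta\rho m)-\frac{\rho M}{1-\rho}-\frac{\zeta+(\rho B)^{-1/2}}{\beta}.
\end{equation}
If $\nu=g$, then $P_\nu$ satisfies \eqref{C}.
\end{lemma}

\begin{proof}
\textbf{Step (a): New labels.} Write $\bar L_s=L_s\II(L_s\le M)$, $\omega(s)=a^{|s|}(1-a)^{\ell-|s|}$ and $\varepsilon=\rho M/(1-\rho)\le1$. Draw the data from the benchmark model. Independently in each group, choose a new inlier set as follows.
\begin{itemize}
\item In an active group, take the marked set $\sigma$ if $L_\sigma\le M$, and $\emptyset$ otherwise.
\item In an inactive group, take $[\ell]$ with probability $1-\varepsilon$. With probability $\varepsilon$, draw a set $s$ from the distribution $\omega$, independently of the data. Then take $s$ with probability $1-\bar L_s/M$, and $\emptyset$ otherwise.
\end{itemize}
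Let $P_\nu$ be the joint law of the data and these labels.

\textbf{Step (b): The new inliers are uniform.} Fix $s\ne\emptyset$. We compute the joint density of the event that the inlier set is $s$ and the values $(x_j:j\in s)$, integrating out the other coordinates. Active groups contribute
\[
\rho\,(1-a)^{\ell-|s|}\,\II(L_s\le M)\prod_{j\in s}\nu(x_j)=\rho\,\omega(s)\bar L_s.
\]
Inactive groups contribute
\[
\rho\,\omega(s)(M-\bar L_s)+(1-\rho)(1-\varepsilon)\II(s=[\ell]).
\]
The sum does not depend on $(x_j:j\in s)$. So the inliers of a group are i.i.d.\ uniform given its labels. Groups are independent, and hence $P_\nu\in\mathcal P_*$. If $\nu=g$, each group consists entirely of inliers or entirely of outliers. Independence of the groups then gives \eqref{C}.

\textbf{Step (c): The FDR.} Condition on the data, the activity indicators and $\cR$. Let $\theta_j=\theta(X_j)$ in active groups and $\theta_j=1$ in inactive groups. For an active group $b$, let $\zeta_b$ be the conditional probability that $L_\sigma>M$. Unit $j$ is a new inlier with probability at least $\theta_j-\zeta_b$ if it is in the active group $b$, and at least $\theta_j-\varepsilon$ if it is inactive.

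Let $W=\sum_{j\text{ active}}(\tau-\theta_j)_+$. Since $\theta_j\ge\tau-(\tau-\theta_j)_+$, we have $\sum_{j\in\cR}\theta_j\ge\tau|\cR|-W$. On the event $E=\{|\cR|\ge\beta\rho m\}$, the conditional expected false discovery proportion is therefore at least
\begin{equation}\label{eq:cond}
\tau-\frac{W}{\beta\rho m}-\varepsilon-\frac{\ell\sum_{b\text{ active}}\zeta_b}{\beta\rho m}.
\end{equation}
The last term has mean $\zeta/\beta$. The variable $W/\ell$ is a sum of $B$ independent terms in $[0,1]$, each nonzero with probability at most $\rho$. Thus $W/(\rho m)$ has mean $\int(\tau g-\nu)_+$ and variance at most $1/(\rho B)$. It follows that
\[
\EE\left[\II_E\frac W{\rho m}\right]\le\PP(E)\int(\tau g-\nu)_++(\rho B)^{-1/2}.
\]
Multiplying \eqref{eq:cond} by $\II_E$ and taking expectations proves \eqref{eq:finite}.
\end{proof}

Suppose that $cD(\nu)<1$. Choose $y\in(D(\nu),1/c)$ and $M=e^{\ell y}$. Then $\rho M\to0$. Also $\log L_\sigma$ is a sum of $\ell$ i.i.d.\ variables with mean $\int\nu\log q=D(\nu)$. They are integrable because $\nu\le g$ and $D(g)<\infty$. The law of large numbers gives $\zeta\to0$. So the two error terms in \eqref{eq:finite} vanish.

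It remains to choose $\nu$ and $\tau$. In $L^2(g\,dx)$, the functions $\delta$ in \eqref{eq:A} form a convex, weakly compact set. The functions $\theta=\nu/g$ with $0\le\nu\le g$ and $D(\nu)\le1/c$ form a convex set. The form $\int\delta\theta g$ is bilinear and weakly continuous in each argument. The minimax theorem of \citet{sion} allows infimum and supremum to be interchanged under these conditions, so
\[
\beta A_c(\beta)=\sup_\nu\inf_\delta\int\delta\nu.
\]
For a given $\nu$, let $\tau\in[0,1]$ be a $\beta$-quantile of $\theta$ under $g$. Let $\delta$ equal $1$ on $\{\theta<\tau\}$ and $0$ on $\{\theta>\tau\}$, and choose a constant value on $\{\theta=\tau\}$ so that $\int\delta g=\beta$. Then $\int\delta\nu=\tau\beta-\int(\tau g-\nu)_+$.

So for every $\epsilon>0$ there are $\tau$ and $\nu$, with $D(\nu)\le1/c$, for which the braces in \eqref{eq:finite} are at least $A_c(\beta)-\epsilon$. For small $\epsilon$ this is positive by \eqref{eq:Abound}, which forces $\nu\neq0$. Replacing $\nu$ by $(1-\epsilon)\nu$ makes $cD(\nu)<1$ and lowers the braces by at most $\epsilon/\beta$. Since $\epsilon$ is arbitrary, the theorem follows.\qed

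\subsection{Proof of Theorem~\ref{thm:upper}}

The next lemma is also used for Theorem~\ref{thm:scq}.

\begin{lemma}\label{lem:screen}
Suppose that Assumption~\ref{ass:regime} holds and $K$ is as in Assumption~\ref{ass:tune}. Let $U_b$ and $u$ be one of the following:
\begin{enumerate}
\item[(i)] the observations of $\cG_b$, with $u=g$;
\item[(ii)] the first $\lfloor\gamma\ell\rfloor$ of them, for a fixed $\gamma\in(0,1)$, with $u=\gamma g$;
\item[(iii)] the observations of $\cG_b$ and their mirrors, with $u=1+g$.
\end{enumerate}
If $1/c<y<D(u)$, then $\cB^*=\{b:D(h[U_b])\ge\ell y\}$ differs from the set of active groups in $o_P(\rho B)$ elements.
\end{lemma}

\begin{proof}
We have $C(2\ell)=o(\ell)$. By Lemma~\ref{lem:types}, an inactive group belongs to $\cB^*$ with probability at most $e^{C(2\ell)-\ell y}=o(\rho)$.

By the Glivenko--Cantelli theorem, the conformal p-value of a score $x$ tends to $x$ in probability, uniformly over $x\in[0,1]$. The bin width also tends to zero. So in an active group, $h[U_b]/\ell$ converges weakly to $u$ in probability. By \eqref{eq:dv}, there is a continuous positive density $q$ with $\int u\log q>y$. Then $D(h[U_b])\ge\int h[U_b]\log q>\ell y$ with probability tending to one. The expected number of misclassified groups is therefore $o(\rho B)$.
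\end{proof}

Suppose that $A_c(\beta)<\alpha$. By continuity of $A_c$, there is $\delta:[0,1]\to[0,1]$ with
\begin{equation}\label{eq:strict}
\int\delta g>\beta,\qquad\Phi(\delta;g,1/c)<\alpha\int\delta g.
\end{equation}
Both $\int\delta g$ and $\Phi(\delta;g,1/c)$ are $1$-Lipschitz functions of $\delta\in L^1(g\,dx)$. We may therefore take $\delta$ to be continuous. Its bin averages $\delta_K$ then converge to it uniformly.

By \eqref{eq:Abound}, $cD(g)>1$. Take $\cB^*$ from Lemma~\ref{lem:screen}(i). When it is nonempty, it is one of the candidate sets $\cB_i$. The lemma, the law of large numbers and the uniform convergence of the p-values give, in probability,
\[
\hat g:=\frac{h[\cB^*]}{\rho m}\to g\ \text{ weakly},\qquad\hat x:=\frac{x_{\cB^*}}{\rho m}\to\frac1c.
\]
We claim that
\begin{equation}\label{eq:usc}
\Phi(\delta_K;\hat g,\hat x)\le\Phi(\delta;g,1/c)+o_P(1).
\end{equation}
It suffices to argue along subsequences on which both convergences hold almost surely. Fix an outcome, and take functions $\hat\nu\le\hat g$ with $D(\hat\nu)\le\hat x$ that attain the left side up to $o(1)$. Their masses are bounded, so any subsequence has a further subsequence converging weakly to a measure on $[0,1]$. This measure is dominated by $g\,dx$, so it has a density $\nu\le g$. Passing to the limit for each $q$ in \eqref{eq:dv} gives $D(\nu)\le1/c$. Finally $\int\delta_K\hat\nu\to\int\delta\nu\le\Phi(\delta;g,1/c)$. This proves \eqref{eq:usc}.

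Also $\int\delta_K\hat g\to\int\delta g$ in probability, and $\Phi$ is jointly homogeneous in its last two arguments. By \eqref{eq:strict}, \eqref{eq:usc} and $\eta\to0$, with probability tending to one
\[
\Phi(\delta_K;h[\cB^*],x_{\cB^*})\le(\alpha-\eta)\int\delta_Kh[\cB^*],\qquad\int\delta_Kh[\cB^*]\ge\beta\rho m+1.
\]
Scaling $\delta_K$ to round the last integral down gives a certified pair with $d\ge\beta\rho m$. So ECS has yield $\beta$.

In the second statement, the upper bound is Theorem~\ref{thm:lower}. If $A_c(\beta)<\alpha$, ECS attains it. If $\alpha\le A_c(\beta)<1$, choose $\alpha'\in(A_c(\beta),1)$. Run ECS at level $\alpha'$ with probability $\alpha/\alpha'$, and otherwise reject nothing. This procedure is robust at level $\alpha$, and it succeeds with limiting probability $\alpha/\alpha'$. Now let $\alpha'\downarrow A_c(\beta)$. If $A_c(\beta)=1$, reject everything with probability $\alpha$.\qed

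\subsection{Proof of Proposition~\ref{prop:critical}}

(a) The map $a\mapsto\int\operatorname{median}(\alpha g,a,g)$ is continuous and sends $[\alpha,1]$ into itself, so it has a fixed point. Then $q=\nu^*/a$ is a probability density. Where $q>1$ we have $\nu^*=\alpha g$, and where $q<1$ we have $\nu^*=g$. Hence every $\nu$ with $\alpha g\le\nu\le g$ satisfies
\[
D(\nu)\ge\int\nu\log q\ge\int\nu^*\log q=D(\nu^*),
\]
with integrals taken over $\{g>0\}$. The choice $\nu=\alpha g$ gives $I_\alpha(g)\le\alpha D(g)$.

(b) Suppose that $cI_\alpha(g)>1$. Let $v=(\log q)_+$ and $k=\int g\,(\log q)_-<\infty$, so that $I_\alpha(g)=\alpha\int gv-k$. If $0\le\nu\le g$ and $D(\nu)\le1/c$, then
\[
\int\nu v\le\int\nu\log q+k\le\frac1c+k=\alpha\int gv-\left\{I_\alpha(g)-\frac1c\right\}.
\]
Choose $T>0$ with $\alpha\int g\,(v-T)_+<I_\alpha(g)-1/c$, and let $\delta=\min(v,T)/(2T)$. Then $\Phi(\delta;g,1/c)<\alpha\int\delta g$. So $\beta=\int\delta g$ lies in $(0,1/2]$ and satisfies $A_c(\beta)<\alpha$.

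Suppose instead that $cI_\alpha(g)<1$. By convexity, $\nu=(1-\epsilon)\nu^*+\epsilon g$ has $D(\nu)\le1/c$ for small $\epsilon>0$. It satisfies $\{\alpha+\epsilon(1-\alpha)\}g\le\nu\le g$. Hence $A_c(\beta)\ge\alpha+\epsilon(1-\alpha)$ for every $\beta$.

The final assertion follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:scq}}

By the tail condition, there is $t\in(0,1)$ with $t<\alpha(1-t)G(t)$. For independent $X\sim g$ and uniform $\tilde X$, put
\[
r_+=\PP(X\le t,\ X<\tilde X)\ge(1-t)G(t),\qquad r_-=\PP(\tilde X\le t,\ \tilde X<X)\le t.
\]
Thus $r_-<\alpha r_+$.

Let $\cB^*$ be a set differing from the active groups in $o_P(\rho B)$ elements. Run SCQ with weight $1$ on $\cB^*$ and $1/(n+2)$ elsewhere. Only groups in $\cB^*$ then contribute to $H(t)$. Divide the numerator and denominator of $H(t)$ by $\rho m$. By the law of large numbers and the uniform convergence of the p-values, they converge in probability to $r_-$ and $r_+$. So $H(t)\le\alpha$ with probability tending to one, and SCQ has every yield below $r_+$. If only the last $\ell-\lfloor\gamma\ell\rfloor$ units of each group are tested, the same argument gives every yield below $(1-\gamma)r_+$.

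(a) Suppose that $cD(g)>1$, and choose $\gamma<1$ with $c\gamma D(g)>1$. Compute $\cB^*$ as in Lemma~\ref{lem:screen}(ii), using half of the $Z_i$. Run SCQ on the remaining test units, using the other half. Under \eqref{C}, the inliers used in the second stage remain exchangeable after conditioning on everything used in the first. The weights are then fixed, so Theorem~1 of \citet{scq} bounds the FDR by $\alpha$. The yield is positive by the previous paragraph.

Suppose that $cD(g)<1$. Apply Lemma~\ref{lem:relabel} with $\nu=g$ and $\tau=1$. The law $P_g$ satisfies \eqref{C} and the braces equal one. The error terms vanish as in the proof of Theorem~\ref{thm:lower}. Hence $\limsup\PP(|\cR|\ge\beta\rho m)\le\alpha$.

(b) Let $\varphi(r)=r\log r-r+1$ and $\kappa=1-\log2$. Then $D(g)=\int\varphi(g)$ and $D(1+g)=2\int\varphi((1+g)/2)$. It suffices to show that $\psi(r)=2\varphi((1+r)/2)-\kappa\varphi(r)$ is nonnegative. We have
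\[
\psi(0)=\psi(1)=\psi'(1)=0,\qquad\psi''(r)=\frac1{1+r}-\frac\kappa r.
\]
Put $r_0=\kappa/(1-\kappa)<1$. On $[r_0,\infty)$ the function $\psi$ is convex with minimum $\psi(1)=0$. On $[0,r_0]$ it is concave with nonnegative endpoint values. So $\psi\ge0$.

If $cD(1+g)>1$, take $\cB^*$ from Lemma~\ref{lem:screen}(iii). It depends only on histograms that pool each test unit with its mirror, so the resulting weights are swap-invariant. As shown above, SCQ with these weights has positive yield. Subadditivity gives $D(g)\ge D(1+g)>1/c$. Theorem~\ref{thm:lower} and \eqref{eq:Abound} now give $\liminf\FDR^*(\mathrm{SCQ})\ge1/\{cD(g)\}$.\qed

\end{document}
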